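\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\FF}{\mathbf F}
\newcommand{\A}{\mathcal A}
\newcommand{\1}{\mathbf 1}
\newcommand{\reward}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\wG}{\widehat\Gamma}
\newcommand{\ug}{\underline\gamma}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Index theorems for dependent projects]{A joint index for two dependent projects, and a converse to the Gittins index theorem}
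\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much independence an index theorem for dynamic allocation needs, with bounded rewards and geometric discounting. For two projects in discrete time and no retirement option, it needs none. For every two-parameter filtration, one adapted field identifies all optimal strategies for every constant subsidy. This index is the unique bounded solution of a two-parameter representation equation, in which a running median replaces the running minimum of the classical theory, and it is the value of a minimax problem that extends Gittins' ratio formula. In continuous time, when each reward depends only on its own project's clock, a related monotone field gives optimal strategies explicitly. We then prove a converse in discrete time. With three or more projects, or with two and a retirement option, an index solution exists for all reward sequences if and only if the filtration satisfies an enlargement property, which forces the projects to be conditionally independent given the initial information. This is so even if the indices may use all observations and all rewards.
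\end{abstract}

\maketitle

\section{Introduction}

An agent who can work on only one of $d$ projects at a time must weigh what a project pays now against what it will pay, and reveal, later. This is the dynamic allocation, or multi-armed bandit, problem. For independent projects and geometric discounting it has a famous solution: each project carries a number, its Gittins index, and one should engage the project whose number is largest. In many applications, however, work on one project reveals something about another. We ask what remains of the index theorem then.

Formally, a position $s\in\N_0^d$ records how often each project has been engaged, and a $\sigma$-algebra $\F(s)$ records what is known there. Engaging project $i$ pays $h_i(s)$ and moves the agent to $s+e_i$. The aim is to choose the projects $i(t)$, and hence the path $T(t)$, so as to maximize
$$\E\Big[\sum_{t\ge0}\beta^t h_{i(t)}(T(t))\Big],\qquad 0<\beta<1.$$
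An index is a break-even price. If each project $i$ receives a constant subsidy $m_i$ per engagement, then in the classical problem it is optimal to maximize the Gittins index plus $m_i$, whatever the subsidies are. For dependent projects it is not clear that any numbers have this property, since a subsidy to one project changes the value of the information supplied by the others.

The index theorem goes back to Gittins and Jones; see \cite{Gittins,Whittle80}. Mandelbaum \cite{Mandelbaum} recast it in terms of multi-parameter processes, and El Karoui and Karatzas \cite{EK93} gave a martingale treatment in which rewards are replaced by the running minima of their indices. In \cite{EK97} they weakened independence, in continuous time, to the condition (F4) of Cairoli and Walsh \cite{CW}; see also \cite{BK}. Wang \cite{Wang}, whose paper is our starting point, showed in discrete time that under (F4) all index-type strategies are optimal and the rewards may still be replaced by decreasing ones. But (F4) makes the projects' own histories independent given $\F(0)$ (Remark \ref{rmk:H}), so it excludes learning about one project from another. When such learning occurs, exact solutions are known in special models, such as two arms with a two-point prior \cite{Feldman,Keener}. More general models have been treated by heuristics and bounds \cite{BS,ST}. For two projects in continuous time, optimal strategies are known to exist without (F4) \cite{Dalang}; see also \cite{MM}.

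We make the following contributions. Rewards are bounded throughout.
\begin{enumerate}
\item For two projects in discrete time, with no retirement option, an index exists for every filtration and all adapted reward fields (Theorem \ref{thm:main}). We characterize it by a representation equation, give a minimax formula for it, and extend the replacement of rewards by monotone ones. Geometric discounting can also be relaxed, under a boundedness condition which holds in every Bayesian bandit with bounded means.
\item For two projects in continuous time, with reward rates that depend only on their own clocks, we construct the least and greatest optimal strategies for all subsidies from one monotone field, again without (F4) (Theorem \ref{thm:cts}). The optimal strategy is unique for all but countably many subsidies.
\item In the discrete-time model of \cite{Wang}, we find the exact condition on the filtration under which the index theorem holds for all reward sequences (Theorem \ref{thm:converse}). When it fails, there are rewards for which no strategy is optimal for every retirement reward. If $d\ge3$, there are also rewards for which no break-even prices exist, even prices that depend on all rewards and all observations.
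\end{enumerate}
The index in (1) is a joint index: it depends on both projects, and in general it does not reduce the dimension of the problem. Theorem \ref{thm:converse} shows that this cannot be avoided.

Several ingredients come from earlier work. Interchange identities for two arms are classical \cite{Berry}. Berry and Fristedt \cite[Ch.~5]{BF} obtained a break-even value when one arm is known, and showed that the Gittins theorem needs geometric discounting \cite[Ch.~6]{BF}; our converse is the counterpart for independence. The convex structure of randomized planar paths underlies \cite{MM,Dalang}. We use least-squares projection onto monotone functions, and the max-min formula for it, in the manner of \cite{Brunk,BBBB}. Our representation equation is a discrete two-parameter analogue of those in \cite{EK93,BE}. Ruling out indices by inconsistent comparisons is an idea used in \cite{Banks} for switching costs.

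Section \ref{s:dap} formulates the problem. Section \ref{s:fields} identifies strategies for two projects with monotone fields, and Section \ref{s:index} constructs the index. Section \ref{s:cts} treats continuous time, and Section \ref{s:converse} proves the converse. Two standard arguments are given in the Appendix.

\section{The dynamic allocation problem}\label{s:dap}

Let $\FF=\{\F(s)\}_{s\in\N_0^d}$ be a family of sub-$\sigma$-algebras on a complete probability space, such that
\begin{enumerate}[label=(F\arabic*)]
\item $\F(s)\subseteq\F(r)$ whenever $s\le r$ coordinatewise;
\item $\F(0)$ contains the null sets.
\end{enumerate}
Condition (F4), which we do \emph{not} assume, says that $\F(s)$ and $\F(r)$ are conditionally independent given $\F(s\wedge r)$. Write $|s|=\sum_is_i$, and let $\F_i(t):=\F(te_i)$ be the history of project $i$ alone. A field $X$ is \emph{adapted} if each $X(s)$ is $\F(s)$-measurable, and \emph{bounded} if it is bounded by a deterministic constant.

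\begin{definition}
A \textbf{strategy} from $s$ is a random path $T(t)$, $t\ge|s|$, with $T(|s|)=s$ and $T(t+1)=T(t)+e_{i(t)}$, such that $\{T(t)=r,\ i(t)=j\}\in\F(r)$ for all $t,r,j$. The set of these strategies is $\A(s)$.
\end{definition}

The rewards $h_1,\dots,h_d$ are bounded adapted fields. We call them \emph{separate} if $h_i(s)=H_i(s_i)$ with $H_i(t)$ measurable for $\F_i(t)$; this is the setting of \cite{Wang}. The discount sequence $(\alpha_t)$ is strictly decreasing and summable, and we put $A_t:=\sum_{u\ge t}\alpha_u$. A strategy earns
$$\reward(T):=\sum_{t\ge|s|}\alpha_t\,h_{i(t)}(T(t)),$$
and is \emph{optimal} if it maximizes $\E[\reward(T)\mid\F(s)]$. A \emph{subsidy} to project $i$ is a real constant added to $h_i$. In the problem with \emph{retirement}, the agent may also stop at any position, on the information available there, and receive a constant \emph{pension} $c$ in that period and every later one. For $\alpha_t=\beta^t$ this is a retirement reward of $c/(1-\beta)$.

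The following form of dynamic programming is standard \cite{MV}, \cite[Lemma 8.1]{Wang}; a proof is in the Appendix.

\begin{lemma}\label{lem:dp}
There is a unique adapted field $\Phi$ with $|\Phi(s)|\le CA_{|s|}$ for some constant $C$ and
\begin{equation}\label{eq:bellman}
\Phi(s)=\max_iQ_i(s),\qquad Q_i(s):=\alpha_{|s|}h_i(s)+\E[\Phi(s+e_i)\mid\F(s)].
\end{equation}
It is the value of the problem. A strategy is optimal if and only if, almost surely, each of its actions attains the maximum in \eqref{eq:bellman}. The same holds with retirement, if $Q_0(s):=cA_{|s|}$ is included in the maximum.
\end{lemma}

\section{Strategies and monotone fields}\label{s:fields}

In this section and the next two, $d=2$ and there is no retirement. Only the difference of the subsidies matters, so we pay a subsidy $m\in\R$ to project 2 and none to project 1. Let $D(s):=\{r:r\ge s\}$.

\begin{definition}
A field on $D(s)$ is \textbf{monotone} if it is bounded, jointly measurable and adapted, and its sample paths are nonincreasing in $r_1$ and nondecreasing in $r_2$. A \textbf{monotone indicator} is a monotone field with values in $\{0,1\}$.
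\end{definition}

For $T\in\A(s)$ and $r\in D(s)$, put $I_T(r)=1$ if $T$ leaves the rectangle $[s,r]$ by engaging project 1, and $I_T(r)=0$ otherwise. Thus $I_T(r)=1$ when engagement number $r_1+1$ of project 1 precedes engagement number $r_2+1$ of project 2. Equivalently,
\begin{equation}\label{eq:region}
I_T(r)=\1\{T_1(|r|+1)>r_1\}.
\end{equation}
Set $I_T=1$ immediately to the left of $D(s)$ and $I_T=0$ immediately below it. Then
\begin{equation}\label{eq:steps}
\begin{aligned}
\1\{T\text{ steps from }r\text{ to }r+e_1\}&=I_T(r)-I_T(r-e_2),\\
\1\{T\text{ steps from }r\text{ to }r+e_2\}&=I_T(r-e_1)-I_T(r).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:bijection}
The map $T\mapsto I_T$ is a bijection from $\A(s)$ onto the monotone indicators on $D(s)$.
\end{lemma}
\begin{proof}
Monotonicity of the sample paths and injectivity follow from \eqref{eq:steps}. The step by which $T$ leaves $[s,r]$ is chosen at a position $u\le r$, so $I_T(r)$ is $\F(r)$-measurable.

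Given a monotone indicator $I$, let $T$ engage project 1 at $u$ exactly when $I(u)=1$. This is a strategy. If it leaves $[s,r]$ from $u$ through project 1, then $u_1=r_1$ and $u_2\le r_2$, so $I(r)\ge I(u)=1$. If it leaves through project 2, then $u_2=r_2$ and $u_1\le r_1$, so $I(r)\le I(u)=0$. Hence $I_T=I$.
\end{proof}

Next we compare the two ways of going from $r$ to $r+e_1+e_2$. Put $\mu(r):=\alpha_{|r|}-\alpha_{|r|+1}>0$, so that $\sum_{r\ge s}\mu(r)=A_{|s|}$. Define the \emph{interchange field} $g$ by
\begin{equation}\label{eq:g}
\mu(r)g(r):=\alpha_{|r|}\big(h_1(r)-h_2(r)\big)+\alpha_{|r|+1}\E[h_2(r+e_1)-h_1(r+e_2)\mid\F(r)].
\end{equation}
We assume that $g$ is bounded. This is automatic in two cases. The first is geometric discounting. The second is when $\E[h_i(r+e_j)\mid\F(r)]=h_i(r)$ for $j\ne i$, for then $g=h_1-h_2$. The second case includes separate rewards. It also includes every Bayesian bandit whose bounded means $(\theta_1,\theta_2)$ have an arbitrary joint prior, where $h_i(r)=\E[\theta_i\mid\F(r)]$.

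Write
$$\langle X\rangle_s:=\E\Big[\sum_{r\ge s}\mu(r)X(r)\Bigm|\F(s)\Big].$$
Let $\reward(T;m)$ be the reward including the subsidy, and let $R_i(s;m)$ be its conditional expectation given $\F(s)$ when project $i$ is engaged forever from $s$.

\begin{lemma}\label{lem:green}
For $T\in\A(s)$ we have $\E[\reward(T;m)\mid\F(s)]=R_2(s;m)+\langle(g-m)I_T\rangle_s$.
\end{lemma}
\begin{proof}
Adding $m$ to $h_2$ subtracts $m$ from $g$, so take $m=0$. By \eqref{eq:steps}, the reward earned through time $n$ is
$$\sum_{r\ge s,\ |r|\le n}\alpha_{|r|}\Big[h_1(r)\big(I_T(r)-I_T(r-e_2)\big)+h_2(r)\big(I_T(r-e_1)-I_T(r)\big)\Big].$$
The boundary values on the left contribute the reward for engaging project 2 throughout. For $|r|<n$, the coefficient of the $\F(r)$-measurable variable $I_T(r)$ has conditional expectation $\mu(r)g(r)$ given $\F(r)$. The remaining terms, containing $I_T(r)$ with $|r|=n$, total $O(n\alpha_n)$. This tends to zero because $(\alpha_t)$ is decreasing and summable.
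\end{proof}

The problem is therefore to maximize a linear functional over monotone indicators. One projection solves it for all $m$. We state the result so that it also covers continuous time, where the sum in $\langle\cdot\rangle_s$ is an integral.

\begin{proposition}\label{prop:proj}
Let $D(s)$ be a quadrant in $\N_0^2$ or $\R_+^2$, let $\mu$ be a finite measure on it, and let $g$ be bounded and jointly measurable. There is a monotone field $N$, unique $\P\otimes\mu$-almost everywhere, which minimizes $\E\langle(g-X)^2\rangle_s$ over monotone $X$. It may be chosen with $|N|\le\|g\|_\infty$, and
\begin{align}
\langle(g-N)X\rangle_s&\le0&&\text{for all monotone }X,\label{eq:P1}\\
\langle(g-N)\varphi(N,\xi)\rangle_s&=0&&\text{for bounded Borel $\varphi$ and $\F(s)$-measurable $\xi$}.\label{eq:P2}
\end{align}
For each $m$, the maximum of $\langle(g-m)I\rangle_s$ over monotone indicators $I$ is $\langle(N-m)^+\rangle_s$. It is attained by $\1\{N>m\}$ and by $\1\{N\ge m\}$, and every maximizer lies between these two almost everywhere.
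\end{proposition}
\begin{proof}
Let $K=\|g\|_\infty$. Truncation at $\pm K$ preserves monotone fields and does not increase the error. The monotone fields bounded by $K$ form a convex subset of $L^2(\P\otimes\mu)$. This subset is closed, since the upper limit along an almost everywhere convergent subsequence is monotone. So $N$ exists and is unique.

Let $B\in\F(s)$. The field $N+\varepsilon\1_BX$ is monotone for $\varepsilon>0$, and differentiating the error at $\varepsilon=0$ gives \eqref{eq:P1}. If $\psi$ is bounded and Lipschitz, then $N\pm\varepsilon\1_B\psi(N)$ is monotone for small $\varepsilon$. Hence $\E\langle(g-N)\1_B\psi(N)\rangle_s=0$, and the monotone class theorem gives \eqref{eq:P2}.

Finally, \eqref{eq:P1} gives
$$\langle(g-m)I\rangle_s\le\langle(N-m)I\rangle_s\le\langle(N-m)^+\rangle_s.$$
The second inequality is an equality only if $\1\{N>m\}\le I\le\1\{N\ge m\}$ almost everywhere. By \eqref{eq:P2}, both are equalities for these two indicators.
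\end{proof}

We call $N$ the \emph{monotone projection} of $g$ on $D(s)$.

\section{The index for two dependent projects}\label{s:index}

The classical theory passes from an index to its running minimum. In the plane the corresponding operation is a running median.

\begin{definition}
The \textbf{envelope} from $s$ of a real field $\Gamma$ is defined on $D(s)$ by
\begin{equation}\label{eq:env}
\wG(s,r):=\wG(s,r-e_2)\vee\big(\Gamma(r)\wedge\wG(s,r-e_1)\big),
\end{equation}
with the value $+\infty$ immediately to the left of $D(s)$ and $-\infty$ immediately below it.
\end{definition}

Let $T^{s,m}$ be the path from $s$ that engages project 1 at $r$ exactly when $\Gamma(r)>m$.

\begin{lemma}\label{lem:env}
The following hold pathwise, for $r\in D(s)$.
\begin{enumerate}[label=(\roman*)]
\item For every $m$, we have $\wG(s,r)>m$ if and only if $I_{T^{s,m}}(r)=1$.
\item Put $\ell(r)=\wG(s+e_2,r)$ and $u(r)=\wG(s+e_1,r)$. Then $\ell\le u$ and
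\begin{equation}\label{eq:first}
\wG(s,r)=\ell(r)\vee\big(\Gamma(s)\wedge u(r)\big).
\end{equation}
\item If $\Gamma(r)=\gamma_1(r_1)-\gamma_2(r_2)$, then $\wG(s,r)=\ug_1(r_1)-\ug_2(r_2)$, where $\ug_i(t):=\min_{s_i\le v\le t}\gamma_i(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $I=I_{T^{s,m}}$. We have $I(r-e_2)\le I(r)\le I(r-e_1)$. If the outer two values differ, then by \eqref{eq:steps} the path visits $r$, and $I(r)=\1\{\Gamma(r)>m\}$. So $I$ obeys the recursion obtained by applying $\1\{\cdot>m\}$ to \eqref{eq:env}, with the same boundary values.

(ii) The paths $T^{s+e_1,m}$ and $T^{s+e_2,m}$ start at the same time, cannot cross without meeting, and coincide once they meet. By \eqref{eq:region} and (i), $\ell(r)>m$ implies $u(r)>m$; hence $\ell\le u$. Considering the first step of $T^{s,m}$, we see that $\wG(s,r)>m$ is equivalent to $u(r)>m$ when $\Gamma(s)>m$, and to $\ell(r)>m$ otherwise. This proves \eqref{eq:first}.

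(iii) Use induction, with $a=\ug_1(r_1-1)$, $b=\ug_2(r_2-1)$, $x=\gamma_1(r_1)$ and $y=\gamma_2(r_2)$, where $\ug_i(s_i-1)=+\infty$. The required identity is
$$\big((a\wedge x)-b\big)\vee\Big((x-y)\wedge\big(a-(b\wedge y)\big)\Big)=(a\wedge x)-(b\wedge y).$$
It is immediate in each of the four cases determined by $x<a$ and $y<b$.
\end{proof}

Let $\A_i(s)$ be the set of strategies from $s$ that begin with project $i$. For $T\in\A_1(s)$ and $T'\in\A_2(s)$, define
\begin{equation}\label{eq:ratio}
\varrho(T,T'):=\frac{\langle g\,I_T(1-I_{T'})\rangle_s}{\langle I_T(1-I_{T'})\rangle_s}.
\end{equation}
The denominator is at least $\mu(s)$. To interpret this ratio, let $T''$ be the strategy with $T''_1=T_1\wedge T'_1$, so that $I_{T''}=I_TI_{T'}$. By Lemma \ref{lem:green}, $\varrho$ is the expected extra reward of $T$ over $T''$, divided by its expected extra discounted time on project 1.

\begin{theorem}\label{thm:main}
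Let $d=2$ and let $\FF$ satisfy (F1) and (F2). Suppose that the rewards are bounded adapted fields and that $g$ is bounded, as it is under geometric discounting. Then there is a bounded adapted field $\Gamma$, unique up to null sets, such that
\begin{equation}\label{eq:rep}
\langle g\rangle_s=\big\langle\wG(s,\cdot)\big\rangle_s\qquad\text{for every }s.
\end{equation}
For every $s\in\N_0^2$ and every subsidy $m\in\R$, it has the following properties.
\begin{enumerate}[label=(\alph*)]
\item A strategy $T\in\A(s)$ is optimal if and only if, almost surely, it engages project 1 whenever $\Gamma(T(t))>m$ and project 2 whenever $\Gamma(T(t))<m$.
\item The envelope $\wG(s,\cdot)$ is the monotone projection of $g$ on $D(s)$, and the value is
\begin{equation}\label{eq:value}
\Phi(s;m)=R_2(s;m)+\big\langle(\wG(s,\cdot)-m)^+\big\rangle_s=R_1(s;m)+\big\langle(m-\wG(s,\cdot))^+\big\rangle_s.
\end{equation}
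\item The ratio \eqref{eq:ratio} has a saddle point, and
$$\Gamma(s)=\esssup_{T\in\A_1(s)}\ \essinf_{T'\in\A_2(s)}\varrho(T,T')=\essinf_{T'\in\A_2(s)}\ \esssup_{T\in\A_1(s)}\varrho(T,T').$$
\end{enumerate}
\end{theorem}

Part (b) says that $g$ may be replaced by a monotone field, for which the problem is solved path by path, without changing the value for any subsidy. This extends the decreasing-rewards principle of \cite[Thm.~7.1]{Wang}. Part (c) is the counterpart of Gittins' ratio formula.

\begin{proof}
\emph{Step 1: existence.} Let $N(s,\cdot)$ be the monotone projection of $g$ on $D(s)$, and put $\Gamma(s):=N(s,s)$. This field is bounded and adapted. We show that its envelope is $N$.

Fix $m$. By Proposition \ref{prop:proj}, $I^s:=\1\{N(s,\cdot)>m\}$ is the least maximizer of $F_s(I):=\E\langle(g-m)I\rangle_s$ among monotone indicators on $D(s)$. Extend $I^{s+e_1}$ by $1$ to the column $r_1=s_1$, and $I^{s+e_2}$ by $0$ to the row $r_2=s_2$. Both extensions are monotone indicators on $D(s)$.

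Let $(B,j)$ be either $(\{\Gamma(s)>m\},1)$ or $(\{\Gamma(s)\le m\},2)$. On $B$, monotonicity shows that $I^s$ and $I^{s+e_j}$ agree outside $D(s+e_j)$. Since $B\in\F(s)$, the fields
$$I':=\1_BI^{s+e_j}+\1_{B^c}I^s,\qquad I'':=\1_BI^s+\1_{B^c}I^{s+e_j}$$
are monotone indicators on $D(s)$ and $D(s+e_j)$ respectively. We have
$$0\ge F_s(I')-F_s(I^s)=F_{s+e_j}(I^{s+e_j})-F_{s+e_j}(I'')\ge0.$$
Thus $I'$ and $I''$ are maximizers, so $I'\ge I^s$ and $I''\ge I^{s+e_j}$. It follows that $I^s=I^{s+e_j}$ almost surely on $B$.

The indicators $I_{T^{s,m}}$ satisfy the same first-step relation. By induction on $|r|-|s|$, we get $I^s(r)=I_{T^{s,m}}(r)$ almost surely. Letting $m$ range over the rationals and using Lemma \ref{lem:env}(i) gives $N(s,r)=\wG(s,r)$. Now \eqref{eq:rep} is \eqref{eq:P2} with $\varphi=1$.

\emph{Step 2: verification and uniqueness.} Let $\Gamma$ be any bounded adapted solution of \eqref{eq:rep}, and fix $m$. Lemma \ref{lem:green} with $I_T\equiv1$ gives
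$$R_1(s;m)-R_2(s;m)=\langle g-m\rangle_s=\langle\wG(s,\cdot)-m\rangle_s.$$
So the last two expressions in \eqref{eq:value} agree. Call their common value $W(s)$; it satisfies $|W(s)|\le CA_{|s|}$.

Form $Q_1,Q_2$ from $W$ as in \eqref{eq:bellman}, including the subsidy. Use the expression involving $R_i$ for $W(s+e_i)$. In the notation of Lemma \ref{lem:env}(ii), this gives
\begin{align*}
W(s)-Q_2(s)&=\big\langle(\wG(s,\cdot)-m)^+-(\ell-m)^+\big\rangle_s,\\
W(s)-Q_1(s)&=\big\langle(m-\wG(s,\cdot))^+-(m-u)^+\big\rangle_s.
\end{align*}
By \eqref{eq:first}, $\wG(s,r)$ is the point of $[\ell(r),u(r)]$ nearest to $\Gamma(s)$. Hence both integrands are nonnegative. The first vanishes identically if $\Gamma(s)\le m$, and the second does if $\Gamma(s)\ge m$. At $r=s$ they equal $(\Gamma(s)-m)^+$ and $(m-\Gamma(s))^+$ respectively.

Therefore $W=\max(Q_1,Q_2)$, and $Q_1(s)-Q_2(s)$ has the same sign as $\Gamma(s)-m$. Lemma \ref{lem:dp} gives $W=\Phi(\cdot;m)$ and part (a). The event $\{\Gamma(s)>m\}=\{Q_1(s)>Q_2(s)\}$ does not depend on the chosen solution, up to a null set. Taking rational $m$ proves uniqueness. Together with Step 1 this proves (b).

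\emph{Step 3: the saddle point.} Write $N=N(s,\cdot)$. The fields $U:=\1\{N\ge\Gamma(s)\}$ and $L:=\1\{N>\Gamma(s)\}$ are monotone indicators, with $U(s)=1$ and $L(s)=0$. They correspond to strategies $T_U\in\A_1(s)$ and $T_L\in\A_2(s)$. By \eqref{eq:P2}, $\langle(g-N)U\rangle_s=\langle(g-N)L\rangle_s=0$.

For $T'\in\A_2(s)$, the product $UI_{T'}$ is monotone, so \eqref{eq:P1} gives $\langle(g-N)U(1-I_{T'})\rangle_s\ge0$. Since $N\ge\Gamma(s)$ where $U=1$, we obtain $\varrho(T_U,T')\ge\Gamma(s)$. For $T\in\A_1(s)$, write $I_T(1-L)=(I_T\vee L)-L$. Then \eqref{eq:P1} gives $\langle(g-N)I_T(1-L)\rangle_s\le0$. Since $N\le\Gamma(s)$ where $L=0$, we obtain $\varrho(T,T_L)\le\Gamma(s)$. These two inequalities prove (c).
\end{proof}

\begin{remark}
For a fixed filtration and discount sequence, (c) gives a comparison principle: if $g\le g'$ everywhere, then $\Gamma\le\Gamma'$. It also gives $\|\Gamma-\Gamma'\|_\infty\le\|g-g'\|_\infty$.
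\end{remark}

Because its solution is unique, \eqref{eq:rep} can be used to compute the index.

\begin{example}
Let $\alpha_t=\beta^t$, and let $\FF$ be generated by independent real random walks $Y_1,Y_2$ started at zero, with transition operators $P_1,P_2$. Suppose both projects move one common state $X(s)=x+Y_1(s_1)+Y_2(s_2)$, and that $h_i=f_i(X)$ with $f_i$ bounded and Borel. Then $g=G(X)$, where
$$(1-\beta)G=f_1-f_2+\beta(P_1f_2-P_2f_1).$$
Assume that $G$ is nondecreasing. Let $\kappa_1,\kappa_2$ be independent of each other and of the walks, with $\P(\kappa_i=k)=(1-\beta)\beta^k$ for $k\ge0$. Write $\overline Y_i$ and $\underline Y_i$ for the maximum and minimum of $Y_i$ on $[0,\kappa_i]$. We claim that
$$\Gamma(s)=\phi(X(s)),\qquad\phi(y):=\E\,G(y+\overline Y_1+\underline Y_2).$$
Indeed, $\phi$ is nondecreasing, so it commutes with the recursion \eqref{eq:env}. Also, $\mu$ is proportional to the law of $(\kappa_1,\kappa_2)$. By Lemma \ref{lem:env}(iii) and independence of increments, \eqref{eq:rep} reduces to
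$$\E\,G\big(y+Y_1(\kappa_1)+Y_2(\kappa_2)\big)=\E\,\phi(y+\underline Y_1+\overline Y_2).$$
This follows from the Wiener--Hopf factorization \cite[Ch.~XVIII]{Feller}, by which $Y_i(\kappa_i)$ has the law of a sum of independent copies of $\overline Y_i$ and $\underline Y_i$. For $Y_2=0$ and $f_2=0$ we recover the random-walk form of the index in \cite{KM}. Related ladder formulas for a two-point prior appear in \cite{Keener}.
\end{example}

\section{Two projects in continuous time}\label{s:cts}

Let $\FF$ now be indexed by $\R_+^2$. We assume (F1), (F2) and right-continuity,
$$\text{(F3)}\qquad\F(s)=\bigcap_{\varepsilon>0}\F\big(s+(\varepsilon,\varepsilon)\big).$$
A strategy is a process $T$ with nonnegative, nondecreasing coordinates, such that $T_1(t)+T_2(t)=t$ and $\{T(t)\le s\}\in\F(s)$ for all $t$ and $s$. Let $H_1,H_2$ be bounded, jointly measurable processes; they need not be adapted. Let $\alpha$ be integrable and continuously differentiable, with $\alpha'<0$. The reward is
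$$\reward(T;m):=\int_0^\infty\alpha(t)\Big[H_1(T_1(t))\,\dd T_1(t)+\big(H_2(T_2(t))+m\big)\,\dd T_2(t)\Big].$$
Put $g(r):=H_1(r_1)-H_2(r_2)$ and $\mu(\dd r):=-\alpha'(|r|)\,\dd r$. The mass of $\mu$ is $\int_0^\infty\alpha(t)\,\dd t$.

\begin{theorem}\label{thm:cts}
Under these assumptions, let $N$ be the monotone projection of $g$ on $\R_+^2$. For each $m\in\R$, the formulas
$$T_1^-(t):=\int_0^t\1\{N(v,t-v)>m\}\,\dd v,\qquad T_1^+(t):=\int_0^t\1\{N(v,t-v)\ge m\}\,\dd v,$$
with $T_2^\pm(t):=t-T_1^\pm(t)$, define optimal strategies. The value is
$$\E\Big[\int_0^\infty\alpha(t)\big(H_2(t)+m\big)\,\dd t+\int(N-m)^+\,\dd\mu\Bigm|\F(0)\Big].$$
Every optimal strategy satisfies $T_1^-\le T_1\le T_1^+$ almost surely. For all but countably many $m$, the optimal strategy is almost surely unique.
\end{theorem}
\begin{proof}
For a strategy $T$, put $I_T(r):=\1\{T_1(|r|)>r_1\}$. Since $T_1$ is nondecreasing and $1$-Lipschitz, $I_T$ is jointly measurable and has monotone sample paths. For every $\varepsilon>0$,
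$$\{I_T(r)=1\}=\bigcup_{t\in\mathbb Q,\ 0\le t<|r|}\Big(\{T(t)\le r+\varepsilon e_1\}\setminus\{T(t)\le r\}\Big).$$
So $I_T$ is adapted, by (F3).

Conversely, let $I$ be a monotone indicator. Put $T_1(t):=\int_0^tI(v,t-v)\,\dd v$ and
$$T_2(t):=t-T_1(t)=\int_0^t\big(1-I(t-v,v)\big)\,\dd v.$$
Both are nondecreasing in $t$. The function $v\mapsto I(v,t-v)$ is nonincreasing and drops from $1$ to $0$ at $T_1(t)$, so $I_T=I$ almost everywhere. We check that $T$ is a strategy. If $t>|r|$, the event $\{T(t)\le r\}$ is empty. If $t\le|r|$, then for any $\varepsilon>0$ the event $\{T_1(t)\le r_1\}$ says that $I(v,t-v)=0$ for all rational $v\in(r_1,r_1+\varepsilon)\cap[0,t]$. These positions lie below $r+\varepsilon e_1$, so the event belongs to $\F(r)$. The same argument applies to $\{T_2(t)\le r_2\}$.

Writing $\alpha(t)=-\int_t^\infty\alpha'$ and using Fubini's theorem gives
\begin{align*}
\reward(T;m)&=\int_0^\infty-\alpha'(t)\Big[\int_0^{T_1(t)}H_1(v)\,\dd v+\int_0^{t-T_1(t)}\big(H_2(v)+m\big)\,\dd v\Big]\dd t\\
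&=\int_0^\infty\alpha(t)\big(H_2(t)+m\big)\,\dd t+\int(g-m)I_T\,\dd\mu.
\end{align*}
Proposition \ref{prop:proj} now gives the value and the optimality of $T^\pm$. It also gives $T_1^-(t)\le T_1(t)\le T_1^+(t)$ for almost every $t$ when $T$ is optimal, and continuity extends this to every $t$. Finally, $(\P\otimes\mu)\{N=m\}=0$ for all but countably many $m$, and for such $m$ we have $T^-=T^+$ almost surely.
\end{proof}

\section{The necessity of conditional independence}\label{s:converse}

We return to discrete time and to the model of \cite{Wang}: $d\ge2$, $\alpha_t=\beta^t$ with $\beta\in(0,1)$ fixed, and separate rewards $H_1,\dots,H_d$. The Gittins index of project $i$, expressed as a reward rate, is
$$\gamma_i(t):=\esssup_{\tau>t}\frac{\E[\sum_{v=t}^{\tau-1}\beta^vH_i(v)\mid\F_i(t)]}{\E[\sum_{v=t}^{\tau-1}\beta^v\mid\F_i(t)]},$$
where $\tau$ ranges over stopping times of $\F_i(\cdot)$. Given adapted real fields $\nu_1,\dots,\nu_d$, we say that a strategy \emph{follows} them if it always engages a project $k$ that maximizes $\nu_k(T(t))$.

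The relevant condition on the filtration is the following.
\begin{enumerate}[label=(H)]
\item For all $i$, all $s$ and all $A\in\F_i(s_i+1)$, we have $\P(A\mid\F(s))=\P(A\mid\F_i(s_i))$.
\end{enumerate}
This is the hypothesis (H) from the theory of enlargement of filtrations \cite{BY}, imposed on each project.

\begin{remark}\label{rmk:H}
Condition (F4) implies (H), because $s\wedge(s_i+1)e_i=s_ie_i$; compare \cite[Prop.~6.2]{Wang}. Iterating (H) shows that $\P(A\mid\F(s))=\P(A\mid\F(0))$ whenever $A\in\F_i(t)$ and $s_i=0$. Hence (H) makes the complete histories of the $d$ projects conditionally independent given $\F(0)$. If $\F(s)=\bigvee_i\F_i(s_i)$ for all $s$, it is equivalent to that property.
\end{remark}

\begin{theorem}\label{thm:converse}
Let $d\ge2$ and let $\FF$ satisfy (F1) and (F2). The following are equivalent, where `rewards' means bounded separate rewards.
\begin{enumerate}[label=(\roman*)]
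\item Condition (H) holds.
\item For all rewards and all starting positions, every strategy following the Gittins indices is optimal without retirement. With a pension $c$, it is optimal to follow such a strategy until all indices are at most $c$, and then retire.
\item For all rewards there is one strategy from $0$ which, with a suitable retirement time, is optimal for every pension.
\item One can assign to each project $k$ and each reward sequence $H_k$ an adapted field $\nu_k$, not depending on the other projects' rewards, so that for all rewards every strategy from $0$ following these fields is optimal without retirement.
\end{enumerate}
If $d\ge3$, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=5]
\item For all rewards there are adapted fields $\nu_1,\dots,\nu_d$, which may depend on all the rewards, such that for every subsidy vector $m\in\R^d$ every strategy from $0$ following the fields $\nu_k+m_k$ is optimal without retirement.
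\end{enumerate}
\end{theorem}

For $d=2$, statement (v) is always true: take $\nu_1=\Gamma$ and $\nu_2=0$ in Theorem \ref{thm:main}. Statement (iii) is the condition introduced by Whittle \cite{Whittle80} for superprocesses, applied here to the whole collection of projects.

\begin{proof}
The implication (i)$\Rightarrow$(ii) is the classical argument, and is given in the Appendix. Statement (ii) implies (iii), (iv) and (v), since a subsidy $m_k$ adds $m_k$ to $\gamma_k$. We now assume that (H) fails, and refute each of (iii), (iv) and (v).

\emph{Step 1: one informative engagement.} There are $i$, $r$ and $A\in\F_i(r_i+1)$ such that $\P(A\mid\F(r))$ and $\P(A\mid\F(r_ie_i))$ differ with positive probability. Join $r_ie_i$ to $r$ by unit steps in the other coordinates. The conditional probability of $A$ changes at one of these steps. After relabeling the projects, we thus have a position $s$ and an event $A\in\F_1(s_1+1)$ such that
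$$p:=\P(A\mid\F(s))\qquad\text{and}\qquad q:=\P(A\mid\F(s+e_2))$$
are not almost surely equal. Since $\E[q\mid\F(s)]=p$, the variable $\delta:=\E[(q-p)^+\mid\F(s)]$ is positive with positive probability. Also $p>0$ almost surely on $\{\delta>0\}$.

Put $f_c(y):=\beta y(1-c)-c$. As a function of $c$, $f_c(p)$ is continuous and strictly decreasing, and for $p>0$ it vanishes at $\beta p/(1+\beta p)\in(0,\frac12)$. So there are rationals $0<c<a<\frac12$ for which
$$B:=\{f_a(p)>0,\ f_c(p)<\beta^2\delta/2\}\in\F(s)$$
has positive probability. On $B$ we have $f_c(p)>0$, and therefore $f_c(q)^+\ge\beta(1-c)(q-p)^+$. Consequently,
\begin{equation}\label{eq:gap}
0<f_a(p)<f_c(p)<\beta\,\E[f_c(q)^+\mid\F(s)]\qquad\text{on }B.
\end{equation}

\emph{Step 2: forcing the position $s$.} In every problem below, the first $s_k$ engagements of each project $k$ pay a large constant $L$. All other rewards, subsidies and pensions will be bounded by a constant $K$ that depends only on $\beta$.

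Consider a position $r\le s$ with $r\ne s$, and measure rewards from the current time. One option is to collect the remaining payments of $L$ consecutively. Any other first action delays them, and loses at least $(1-\beta)L$ on these payments. It gains at most $4K/(1-\beta)$ on everything else. Fix $L>4K/(1-\beta)^2$. By Lemma \ref{lem:dp}, every optimal strategy from $0$ then reaches $s$ without retiring, and takes an optimal action there.

From now on we describe only the rewards that follow the payments of $L$, and measure values from time $|s|$. Projects not mentioned pay zero. We call project 1 \emph{risky} if it pays $0$, then $\1_A$, and then $0$ forever. This is an admissible reward sequence, since $A\in\F_1(s_1+1)$.

\emph{Step 3: two comparisons.}

(I) \emph{Let project 1 be risky, and let project 2 pay $b\in\{a,c\}$ once and then zero. With pension zero, or without retirement, project 1 is the only optimal action at $s$ on $B$.}

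Engaging project 1 reveals whether $A$ occurs, and so achieves at least
$$w:=\beta\big[p(1+\beta b)+(1-p)b\big]>0.$$
Engaging project 2 first achieves at most $b+\beta^2p=w-(1-\beta)f_b(p)$. Engaging any other project first achieves at most $\beta[p(b+\beta)+(1-p)b]=w-\beta p(1-b)(1-\beta)$, even if that project reveals $A$. Retirement gives zero. All three are less than $w$ on $B$.

(II) \emph{Let project 1 be risky. Suppose either that project 2 pays $c$ once and then zero and the pension is $c$, or that project 2 pays $c$ forever and there is no retirement. Then neither project 1 nor retirement is optimal at $s$ on $B$.}

Measure values in excess of receiving $c$ forever. Retirement has excess zero. Engaging project 1 first has excess at most $-c+\beta p(1-c)=f_c(p)$, because the only reward that can exceed $c$ is $\1_A$. Alternatively, the agent can engage project 2, receive $c$, and learn $q$. If $f_c(q)>0$, the agent then engages project 1, and engages it again if $A$ occurs. Thereafter the agent takes $c$ forever. This has excess $\beta\,\E[f_c(q)^+\mid\F(s)]$, which is larger than both on $B$ by \eqref{eq:gap}.

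\emph{Step 4: failure of (iii).} Use the rewards of (I) with $b=c$. A strategy that is optimal for pension zero must engage project 1 at $s$ on $B$. By (II), no retirement time makes that strategy optimal for pension $c$.

\emph{Step 5: failure of (iv).} Suppose such an assignment exists. If $k$ is the only optimal action at $s$ on $B$, then $\nu_k(s)$ strictly exceeds the other indices almost surely on $B$. To see this, apply Step 2 to the strategy that follows the indices and breaks ties against $k$.

Fix $x\in(c,a)$. Let $\nu_1^{\rm risky}$ and $\nu_1^x$ be the indices at $s$ when project 1 is risky and when it pays $x$ forever. Let $\nu_2^a$ be the index at $s$ when project 2 pays $a$ once and then zero, and $\nu_2^c$ the index when it pays $c$ forever. Let $\nu_k$, $k\ge3$, be the indices at $s$ of the remaining projects. On $B$,
$$\nu_1^{\rm risky}>\nu_2^a>\nu_1^x>\max(\nu_2^c,\nu_3,\dots,\nu_d).$$
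The first inequality follows from (I). The second holds because a single payment $a>x$ should be collected at once. The third holds because a constant payment $x$ is strictly better than $c$ or zero. Thus, when project 1 is risky and project 2 pays $c$ forever, the indices select project 1 at $s$ on $B$. This contradicts (II).

\emph{Step 6: failure of (v).} Let $d\ge3$. Use the rewards of (I) with $b=c$, except that project 3 now pays $-\beta/(1-\beta)$ once and then $1$ forever. Give it a subsidy $m_3\in\{0,c\}$, and give no other subsidies.

After its first payment, project 3 pays at least as much as any other project can, so it is optimal to stay with it forever. Entering project 3 is therefore worth exactly $m_3/(1-\beta)$, whatever it reveals. From $s$, the problem is equivalent to the one in which project 3 is replaced by retirement with pension $m_3$.

Suppose that fields as in (v) exist. Taking $m_3=0$ and using (I), we see as in Step 5 that $\nu_1(s)>\nu_k(s)$ on $B$ for all $k\ne1$. For $m_3=c$, the subsidized indices must then select project 1 or project 3 at $s$ on $B$. By (II), neither is optimal.
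\end{proof}

\begin{remark}
Adding one constant to all rewards and pensions does not affect optimality, so the counterexamples can be given the positive rewards required in \cite{Wang}. The theorem concerns all reward sequences on a given filtration. It does not exclude an index solution for particular rewards when (H) fails.
\end{remark}

\begin{remark}
Suppose $d=2$ and (H) holds. Comparing Theorem \ref{thm:converse}(ii) with Theorem \ref{thm:main}(a) for rational subsidies gives $\Gamma(s)=\gamma_1(s_1)-\gamma_2(s_2)$. Lemma \ref{lem:env}(iii) then gives $\wG=\ug_1-\ug_2$, and we recover the classical indices and their lower envelopes. Conversely, by (iv), the joint index splits for all rewards into a difference of two fields, each depending on the rewards of just one project, only if (H) holds.
\end{remark}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:dp}]
Set $\Phi_n(s)=0$ for $|s|\ge n$, and define $\Phi_n$ backward by \eqref{eq:bellman} for $|s|<n$. Then $|\Phi_n(s)|\le CA_{|s|}$, and $|\Phi_n-\Phi_{n'}|\le CA_n$ for $n'>n$. The limit solves \eqref{eq:bellman}.

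Let $\Phi$ be any solution with the stated bound, and let $T\in\A(s)$. Since $\{T(t)=r,\ i(t)=j\}\in\F(r)$,
$$\E\big[\alpha_th_{i(t)}(T(t))+\Phi(T(t+1))\bigm|\F(s)\big]=\E\big[Q_{i(t)}(T(t))\bigm|\F(s)\big].$$
Summing over $t$ gives
$$\Phi(s)-\E[\reward(T)\mid\F(s)]=\E\Big[\sum_{t\ge|s|}(\Phi-Q_{i(t)})(T(t))\Bigm|\F(s)\Big].$$
Every summand is nonnegative, and all vanish for a strategy that chooses maximizing actions. This identifies $\Phi$ with the value and characterizes optimality. With retirement, the sum ends at the retirement time, with last term $\Phi-Q_0$.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem \ref{thm:converse}]
We follow \cite{Weber,EK93}. Fix the starting position $s$, and let $\ug_i(t)=\min_{s_i\le v\le t}\gamma_i(v)$. We use the following fact about a single project \cite{EK93}, \cite[Prop.~3.4]{Wang}. There is a bounded nonnegative process $Z_i$, adapted to $\F_i(\cdot)$, which vanishes whenever $\gamma_i=\ug_i$ and satisfies
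$$Z_i(t)=H_i(t)-\ug_i(t)+\beta\,\E[Z_i(t+1)\mid\F_i(t)],\qquad t\ge s_i.$$
(It is the optimal expected excess reward of project $i$ alone over the pension $\ug_i(t)$.) By (H), the conditioning may be replaced by $\F(r)$ for any $r$ with $r_i=t$.

For $T\in\A(s)$, the sum $\beta^t\sum_jZ_j(T_j(t))$ is zero at $t=|s|$ and tends to zero as $t\to\infty$. Telescoping it gives
$$\E[\reward(T)\mid\F(s)]=\E\Big[\sum_{t\ge|s|}\beta^t\Big(\ug_{i(t)}(T_{i(t)}(t))-(1-\beta)\sum_{j\ne i(t)}Z_j(T_j(t))\Big)\Bigm|\F(s)\Big].$$
Suppose $T$ follows the Gittins indices. By induction on $t$, the engaged project has the largest $\ug_i$, and every idle project has $\gamma_j=\ug_j$. Indeed, if the last engaged project has $\gamma_i>\ug_i$, then its envelope is unchanged and its index exceeds all the others, so it is engaged again. Otherwise all indices equal their envelopes.

For such $T$ the terms involving $Z_j$ vanish. The remaining sum is maximal path by path, because $T$ merges the nonincreasing sequences $\ug_i$ in nonincreasing order. Hence $T$ is optimal.

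To include retirement, adjoin a project that always pays $c$ and reveals nothing. Condition (H) persists, and the new project has index $c$. The policy in (ii) follows the Gittins indices in this enlarged problem, so it is optimal there, and hence in the problem with retirement.
\end{proof}

\end{document}
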